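# Growing Linear Consensus Networks Beyond the $1-1/\mathrm e$ Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of adding $k$ weighted candidate links to a noisy linear consensus network so as to minimize a systemic performance measure. Siami and Motee proved that the greedy algorithm secures a fraction $1-1/\mathrm e$ of the optimal improvement when the gradient of the measure is operator monotone. We show that it secures $1-1/\mathrm e+\varepsilon_0$ for all decomposable measures of this kind. The constant $\varepsilon_0>0$ is very small, but it is independent of the measure, the network, the weights and $k$. A second polynomial-time method gives explicit ratios, such as $0.773$ for $-\operatorname{Tr}L^{1/2}$. We also identify two limits. Without decomposability, $1-1/\mathrm e$ is the exact worst-case ratio of the greedy algorithm. If links are replaced by arbitrary rank-one updates, any uniform improvement is NP-hard.

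## I. Introduction

The response of a consensus network to noise is governed by the Laplacian spectrum of its coupling graph, and a natural way to improve it is to install a few new links. Siami and Motee [1] posed this design problem for systemic performance measures, which are the monotone, convex and orthogonally invariant functions of the Laplacian. Their approximation theorem [1, Thm. 10] concerns measures whose gradient increases in the semidefinite order. Such measures are supermodular, so by [2] the greedy algorithm attains $1-1/\mathrm e\approx0.632$ of the optimal improvement. The examples in [1] are the uncertainty volume and the power sums $\mathfrak m_q$.

Submodular spectral functions are also studied in [3]–[5]. The ratio $1-1/\mathrm e$ appears for the logarithm of the number of spanning trees in [6], [7], and for log-volumes in the recent papers [8], [9]. Better bounds are available under additional conditions. The ratio $1-c/\mathrm e$ of [10] depends on the curvature $c$, which can approach one. The rounding bounds of [3] deteriorate when candidates are numerous. The additive $O(k)$ bound of [11] concerns a single log-determinant. For coverage problems, the ratio improves with concave rewards [12] and in certain planar geometries [13]. To our knowledge, no improvement was known that holds throughout the class of spectral sums with operator monotone derivative.

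Our first main contribution, Theorem 3, is such an improvement for the unmodified greedy algorithm. Its proof uses the electrical structure of Laplacians to compare different parts of the spectrum. Theorem 1 shows that neither this structure nor the restriction to spectral sums can be dropped.

The constant in Theorem 3 is too small to matter numerically, and we do not compute it. Our second main contribution, Theorem 2, supplies explicit ratios that can be evaluated before any link is chosen. For example, it gives $0.719$ for the whole class when each candidate's weight times its effective resistance is at most $10$. This method adapts the concave Poisson rounding that Dughmi, Roughgarden and Yan [14] introduced for sums of matroid rank functions. Its ratios are spectral analogues of the Poisson concavity ratio of [12].

## II. Preliminaries and Definitions

### A. Mathematical Background

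Let $\mathcal G$ be a connected undirected graph with positive weights and Laplacian $L$, whose eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Matrix functions, inverses and determinants of Laplacians are taken on $\mathbf 1^\perp$. For $e=\{u,v\}$, let $b_e=b_{uv}$ be the difference of the two coordinate vectors. The effective resistance is $R(e)=R(u,v)=b_e^{\mathrm T}L^{-1}b_e$. The energy of a function $\psi$ on the nodes is $\sum_ew_e(\Delta_e\psi)^2$, where $\Delta_e\psi=b_e^{\mathrm T}\psi$. We use the following standard facts [15].

- **(E1)** $R$ is a metric. It does not increase when links are added or strengthened.
- **(E2)** $1/R(u,v)$ is the least energy of a function with $\psi(u)=1$ and $\psi(v)=0$. The minimizer takes values in $[0,1]$.
- **(E3)** The unit electrical flow $\theta$ from $u$ to $v$ has $\sum_e\theta_e^2/w_e=R(u,v)$ and $|\theta_e|\le1$. Also $|b_{xy}^{\mathrm T}L^{-1}b_{uv}|\le R(x,y)$ for all nodes $x,y$.
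- **(E4)** Foster's theorem states that $\sum_ew_eR(e)=n-1$. The Schur complement of $L$ onto a node set is a Laplacian with the same effective resistances on that set.

For $s>0$, let $\mathcal G_s$ be obtained by joining every node to a new node $\partial$ with weight $s$. Its effective resistance is denoted by $R_s$, and by $R_s^T$ after a set $T$ of links is added. For original nodes,
$$R_s(u,v)=b_{uv}^{\mathrm T}(L+sI)^{-1}b_{uv}\le R(u,v).$$
We write $h_s(u)=R_s(u,\partial)$.

### B. Systemic Performance Measures

The network evolves by $\dot x=-Lx+\xi$, where $\xi$ is noise. Its performance is a number $\rho(L)$, and smaller values are better.

**Definition 1.** A measure $\rho$ is *admissible* if it has the decomposable form $\rho(L)=\sum_{i=2}^n\varphi(\lambda_i)$, where $\varphi$ is differentiable and nonincreasing on $(0,\infty)$ and $\varphi'$ is operator monotone. We then call $\varphi$ admissible too.

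Since $\nabla\rho(L)=\varphi'(L)$, this is the hypothesis of [1, Thm. 10] for a decomposable measure, required of matrices of every order. Both examples of [1] are admissible. The uncertainty volume has $\varphi(\lambda)=-\log(2\lambda)$, and $\mathfrak m_q$ has $\varphi(\lambda)=-\lambda^q$ with $0<q\le1$.

## III. Growing a Linear Consensus Network

We are given a set $\mathcal E_c$ of $p$ candidate links with weights $w_e>0$, and a budget $1\le k\le p$. For $z\in\mathbb R_+^p$, define
$$L_z=\sum_{e\in\mathcal E_c}z_ew_eb_eb_e^{\mathrm T},\qquad f(z)=\rho(L)-\rho(L+L_z).$$
Sets and single links are identified with their indicator vectors, and $f(z\mid z')=f(z+z')-f(z')$. The problem is to maximize the *gain* $f(S)$ over sets of $k$ candidates. The greedy algorithm starts from $S_0=\emptyset$ and forms $S_{t+1}$ by adding a link $e\notin S_t$ that maximizes $f(e\mid S_t)$.

**Lemma 1.** *For an admissible measure there are $a\ge0$ and a positive measure $\mu$ on $[0,\infty)$ such that*
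$$f(z)=a\operatorname{Tr}L_z+\int f_s(z)\,d\mu(s),\qquad f_s(z)=\log\frac{\det(L+L_z+sI)}{\det(L+sI)}.\tag{1}$$

*Proof.* A nonnegative operator monotone decreasing function on $(0,\infty)$ has the form $a+\int(\lambda+s)^{-1}d\mu(s)$ [16, Thm. 3.1]. Apply this to $-\varphi'$, integrate from $\lambda_i(L)$ to $\lambda_i(L+L_z)$, and sum over $i$. ∎

For $s>0$, the matrix determinant lemma gives
$$f_s(e\mid T)=\log\big(1+w_eR_s^T(e)\big).\tag{2}$$
The same formula, with ordinary effective resistance, holds for $s=0$. Hence $f$ is nondecreasing and its marginal gains are nonincreasing.

## IV. Fundamental Limits on the Approximation Ratio

The next result explains the assumptions under which we work.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) There is an admissible $\varphi$ for which the following problem is NP-hard to approximate within $1-1/\mathrm e+\varepsilon$: given $A\succ0$, vectors $v_e$ and $k$, maximize $\operatorname{Tr}\varphi(A)-\operatorname{Tr}\varphi(A+\sum_{e\in S}v_ev_e^{\mathrm T})$ over $|S|=k$.*

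*(b) There are a network growing problem and a measure satisfying all hypotheses of [1, Thm. 10] for which the greedy ratio is less than $1-1/\mathrm e+\varepsilon$.*

*Proof.* Both parts approximate a coverage function $c(S)=|\bigcup_{e\in S}C_e|$, using a large integer $H$.

(a) Maximizing $c$ within $1-1/\mathrm e+\varepsilon/2$ is NP-hard [17, Sec. 5]. That reduction starts from bounded-occurrence formulas and uses constantly many provers and repetitions. Its set sizes and point frequencies are therefore at most a constant $D=D(\varepsilon)$. We may assume that the optimum is at least $k$, since otherwise greedy selection is exact.

Color the points with $m=D^2$ colors so that no set repeats a color. Put $\Lambda_i=H^i\log4$, $a_0=1$ and $a_i=a_{i-1}\exp(-\Lambda_i)$. Use one coordinate for each point. At a point of color $i$, let the diagonal matrix $A$ have entry $a_i$. Let $v_e$ have entry $\sqrt{a_{i-1}}$ there if the point lies in $C_e$, and zero otherwise. Choosing $S$ increases $\log\det(A+a_jI)$ by
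$$\log\det\Big(I+\sum_{i=1}^m\frac{a_{i-1}}{a_i+a_j}P_i\Big).$$
Here the $k\times k$ matrix $P_i$ has one all-ones diagonal block, of order at most $D$, for each covered point of color $i$. Let $c_i(S)$ be the number of these blocks.

The coefficient of $P_j$ is $\frac12\exp\Lambda_j$, and the others are at most $\exp\Lambda_{j-1}$. The function $\log\det(I+\cdot)$ is monotone and subadditive on semidefinite matrices. So the increase is $\Lambda_jc_j(S)+O(k\Lambda_{j-1})$, with a constant depending only on $D$. The admissible function $\varphi(\lambda)=-\sum_j\Lambda_j^{-1}\log(\lambda+a_j)$ thus has gain $c(S)+O(k/H)$. A large constant $H$ completes the reduction.

(b) On $\{1,\dots,k\}^{k+1}$, take the $k$ sets $\{x_0=i\}$ and the $k$ sets $\{x_t=1\}$, $1\le t\le k$. Give each set of the second kind one additional private point. At each greedy step, the unused sets of the second kind win by a margin of one. Hence the greedy ratio is $1-(1-1/k)^k+o(1)$ for every function within $1/4$ of $c$. Fix a large $k$, and label the points $1,\dots,m$.

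For each set $C_e$, build a path $u_0,\dots,u_m$. The paths share only $u_m$. The link $u_{i-1}u_i$ has resistance $H^{2i}$ if $i\in C_e$, and $1$ otherwise. Attach $H^{2mi}$ leaves by unit links to each $u_i$ with $i\ge1$. The candidate $e$ joins $u_0$ to $u_m$ and has weight $w=H^{-2m}$.

Put $s_j=H^{-2mj}$. The leaves ensure that $h_{s_j}(u_j)\le2$ and $h_{s_j}(u_m)\le2$. Thus $R_{s_j}(e)=O(H^{2j})$ always, and $R_{s_j}(e)=O(H^{2j-2})$ if $j\notin C_e$. If $j\in C_e$, the indicator of $u_0,\dots,u_{j-1}$ and their leaves has energy $O(H^{-2j})$ in $\mathcal G_{s_j}$, so $R_{s_j}(e)=\Omega(H^{2j})$.

Let $\tau_j=wH^{2j-1}$. By (2), monotonicity and subadditivity, $f_{s_j}(S)/\tau_j$ is $\Omega(H)$ if $S$ covers $j$, and $O(1/H)$ otherwise. With $L$ fixed, define
$$\rho(X)=\sum_{j=1}^m\rho_j(X),\qquad\rho_j(X)=\Big(\frac{\det(L+s_jI)}{\det(X+s_jI)}\Big)^{1/\tau_j}.$$
This measure is decreasing, convex and orthogonally invariant. Its gradient $-\sum_j\tau_j^{-1}\rho_j(X)(X+s_jI)^{-1}$ increases in the semidefinite order. Its gain is $\sum_j[1-\exp(-f_{s_j}(S)/\tau_j)]$, which tends to $c(S)$ as $H\to\infty$. ∎

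From now on, $\rho$ is admissible.

## V. A Poisson-Based Approximation Method

For $y\in\mathbb R_+^p$, let $N_y$ have independent Poisson coordinates with means $y_e$. Define $F(y)=\mathbb Ef(N_y)$.

**Lemma 2.** *The function $F$ is concave, and $\partial_eF(y)=\mathbb Ef(e\mid N_y)$.*

*Proof.* Since $f$ grows at most linearly, the series for $F$ can be differentiated termwise. Each derivative becomes an expected forward difference. By (1), it suffices to show that the matrix of second differences of $f_s$ at any $z$ is negative semidefinite.

Let $\Gamma_{eg}=\sqrt{w_ew_g}\,b_e^{\mathrm T}(L+L_z+sI)^{-1}b_g$ and $C_{eg}=\Gamma_{eg}/\sqrt{(1+\Gamma_{ee})(1+\Gamma_{gg})}$, so that $C\succeq0$. For all $e,g$, including $e=g$,
$$f_s(e\mid z+g)-f_s(e\mid z)=\log(1-C_{eg}^2)=-\sum_{i\ge1}C_{eg}^{2i}/i.$$
Entrywise powers of $C$ are positive semidefinite by the Schur product theorem. ∎

Let $\mathcal P=\{y\in[0,1]^p:\sum_ey_e=k\}$ and $\gamma=\max_ef(e)$. We may assume $\gamma>0$.

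> **Algorithm: Adding $k$ links by Poisson relaxation**
>
> 1. Set $m=\lceil2kp/\varepsilon^2\rceil$, $\tau=\gamma^{-1}\sqrt{2k/(pm)}$ and $y^1=(k/p)\mathbf 1$.
> 2. For $t=1,\dots,m$, draw $z=N_{y^t}$ and let $y^{t+1}$ be the Euclidean projection of $y^t+\tau\,(f(e\mid z))_e$ onto $\mathcal P$.
> 3. Round the average $\bar y$ of $y^1,\dots,y^m$ to a set $S$ by randomized pipage rounding [18].

**Theorem 2.** *Let $O$ be an optimal set, $\chi=\max_{e\in\mathcal E_c}w_eR(e)$, and $N$ a Poisson variable of mean one. Put*
$$\alpha(\chi)=\frac{\mathbb E\log(1+\chi N)}{\log(1+\chi)}>1-\frac1{\mathrm e}.$$
*With polynomially many operations and evaluations of $\rho$, the algorithm returns $k$ distinct candidates such that*
$$\mathbb Ef(S)\ge\max\big\{\alpha(\chi)f(O),\ \mathbb Ef(N\mathbf 1_O)\big\}-\varepsilon f(O).$$
*For the measure $\mathfrak m_q$, we have $\mathbb Ef(S)\ge(\mathbb EN^q-\varepsilon)f(O)$, whatever the weights.*

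*Proof.* Step 2 is stochastic gradient ascent on a concave function. The gradient estimates are unbiased with norm at most $\gamma\sqrt p$, and $\mathcal P$ has diameter at most $\sqrt{2k}$. The expected error is at most the product of these two numbers divided by $\sqrt m$ [19]. Since $\gamma\le f(O)$, this gives $\mathbb EF(\bar y)\ge F(\mathbf 1_O)-\varepsilon f(O)$.

For a submodular function, pipage rounding returns a $k$-set whose expected value is at least that of independent Bernoulli rounding of $\bar y$ [18]. A concave sequence $u$ satisfies $u(i)\le u(0)+i(u(1)-u(0))$. Replacing a Poisson coordinate by a Bernoulli coordinate of equal mean therefore cannot lower the expectation of $f$. Hence $\mathbb Ef(S)\ge\mathbb EF(\bar y)$, and it remains to bound $F(\mathbf 1_O)$.

Order $O$, and for $z$ supported on $O$ put
$$x_o(z)=w_ob_o^{\mathrm T}\Big(L+sI+\sum_{g<o}z_gw_gb_gb_g^{\mathrm T}\Big)^{-1}b_o\le\chi.$$
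Then $f_s(z)=\sum_o\log(1+z_ox_o(z))$. For $i\ge1$, the function $\log(1+ix)$ is concave in the variable $\log(1+x)$ and vanishes at zero, so $\alpha$ is nonincreasing. Also, $\log(1+v^{\mathrm T}X^{-1}v)$ is convex in $X\succ0$, because
$$(1+v^{\mathrm T}X^{-1}v)^{-1}=\min_\zeta\big[\zeta^{\mathrm T}X\zeta+(1-v^{\mathrm T}\zeta)^2\big]$$
is concave. Take $z=N_{\mathbf 1_O}$, so that $z_o$ is independent of $x_o(z)$. Jensen's inequality gives
$$\mathbb Ef_s(z)\ge\alpha(\chi)\sum_o\mathbb E\log(1+x_o(z))\ge\alpha(\chi)f_s(O).$$
Since $\alpha\le1$, (1) yields $F(\mathbf 1_O)\ge\alpha(\chi)f(O)$.

The second bound uses the rearrangement argument of Lorentz [20]. Let $u(i,j)$ be the value of $f$ when a block of coordinates equals $i$, one further coordinate equals $j$, and the rest are fixed. Diminishing returns give $u(i,j)+u(j,i)\ge u(i,i)+u(j,j)$. So replacing two independent copies of $N$ by a common copy cannot raise the expectation. Merging the coordinates of $O$ one by one proves $F(\mathbf 1_O)\ge\mathbb Ef(N\mathbf 1_O)$.

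For $\mathfrak m_q$, let $u(t)=f(t\mathbf 1_O)$. As $(L+tL_O)^{q-1}\preceq L^{q-1}$,
$$tu'(t)=q\operatorname{Tr}(L+tL_O)^q-q\operatorname{Tr}\big[(L+tL_O)^{q-1}L\big]\ge qu(t).$$
Thus $u(i)\ge i^qu(1)$ for all integers $i\ge0$. ∎

**Example 1.** The ratios, rounded down, are as follows.

| $\chi$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Any admissible measure | 0.827 | 0.784 | 0.719 | 0.679 | 0.664 |

| $q$ | 1/4 | 1/2 | 3/4 |
|---|---|---|---|
| $\mathfrak m_q$ with any weights | 0.694 | 0.773 | 0.872 |

If all weights equal one, $\chi$ is at most the diameter of $\mathcal G$. For a star with all pairs of leaves as candidates, $\chi=2$. The curvature of the uncertainty volume then tends to one with $n$, so the bound of [10] tends to $1-1/\mathrm e$, while ours stays at $0.784$.

## VI. The Greedy Approximation Algorithm

The ratio $\alpha(\chi)$ tends to $1-1/\mathrm e$ as $\chi\to\infty$, so a uniform improvement needs another argument. In a greedy run with ratio close to $1-1/\mathrm e$, almost every optimal link must lose value steadily as the run proceeds. We show that this is impossible in a graph.

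Throughout this section,
$$\kappa=10^5,\qquad K=10^{15},\qquad Q=800\kappa^2,\qquad M=4(200\kappa^2+1).$$

### A. Effective Resistance Estimates

Fix $s>0$. The first lemma relates $R_s$ to a metric that does not depend on $s$.

**Lemma 3.** *For distinct nodes $u,v$ of $\mathcal G$,*
$$\frac1{R_s(u,v)}\le\frac1{R(u,v)}+\frac1{h_s(u)}.$$

*Proof.* Let $\psi_1$ be the minimizer in (E2) for $(u,v)$ in $\mathcal G$, and $\psi_2$ the minimizer for $(u,\partial)$ in $\mathcal G_s$. Put $\psi=\min(\psi_1,\psi_2)$ and $\psi(\partial)=0$. Then $\psi(u)=1$ and $\psi(v)=0$. On links of $\mathcal G$ we have $|\Delta\psi|\le\max(|\Delta\psi_1|,|\Delta\psi_2|)$, and on links to $\partial$ we have $|\Delta\psi|\le|\Delta\psi_2|$. So the energy of $\psi$ is at most the sum of the two energies. ∎

Next, a family of links that are far from redundant cannot be concentrated near a few nodes.

**Lemma 4.** *Let $r>0$, and let $Y$ be a sequence of links of weight at least $1/r$. Suppose that each has effective resistance at least $Kr$ in $\mathcal G_s$ augmented by its predecessors. If all their endpoints are within $R_s$-distance $11r$ of a nonempty node set $W$, then $|Y|\le2(|W|-1)$.*

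*Proof.* Suppose $m=|Y|>2(|W|-1)$. Move each endpoint to a nearest node of $W$, turning each $o\in Y$ into a link or loop $\bar o$ on $W$. Scan these in order, keeping those that close no cycle. The number of rejected links is $m'>m/2$. Let $C$ be the $m'\times m$ signed matrix of their fundamental cycles. It has full row rank and is totally unimodular, so $\det(CC^{\mathrm T})\le2^m$ by the Cauchy–Binet formula.

Let $\mathcal L$ be the Laplacian of $\mathcal G_s$, and let $(\epsilon_o)$ be orthonormal vectors. Define
$$v_o=(\mathcal L^{-1/2}b_o,\ \sqrt r\,\epsilon_o),\qquad\xi_o=v_o-(\mathcal L^{-1/2}b_{\bar o},\ 0).$$
Then $\|\xi_o\|^2\le(2\sqrt{11r})^2+r=45r$. By the Woodbury identity, the squared distance from $v_o$ to the span of its predecessors is $r$ plus the effective resistance of $o$ after the predecessors are added with weight $1/r$. By (E1), it is at least $Kr$.

The vectors $b_{\bar o}$ cancel around a cycle, so $\sum_gC_{og}v_g=\sum_gC_{og}\xi_g$. The left side is $\pm v_o$ plus a combination of predecessors. By Gram–Schmidt, these $m'$ vectors have Gram determinant at least $(Kr)^{m'}$. Let $\Sigma$ be the Gram matrix of the $\xi_o$. The arithmetic–geometric mean inequality for the compression of $\Sigma$ to the row space of $C$ gives
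$$(Kr)^{m'}\le\det(C\Sigma C^{\mathrm T})\le\det(CC^{\mathrm T})\Big(\frac{\operatorname{Tr}\Sigma}{m'}\Big)^{m'}\le(360r)^{m'},$$
a contradiction. ∎

Let $T$ be a set of candidates, and put $x_g=w_gR_s(g)$. At radius $r>0$, call $g\in T$

- *long* if $x_g>1$ and $1/w_g\le r\le\kappa^2R_s(g)$;
- *short* if $x_g>1$ and $r>\kappa^2R_s(g)$;
- *weak* otherwise.

The following lemma shows that large drops in resistance occur mostly near long links.

**Lemma 5.** *There is a function $\nu(s,r)\ge0$ with*
$$\int_0^\infty\nu(s,r)\frac{dr}r\le\frac1{100}\sum_{g\in T}f_s(g)$$
*such that $|U|\le\nu(s,r)$ for every node set $U$ with these two properties:*

1. *Each $u\in U$ is at $R_s$-distance more than $r$ from $\partial$, from the rest of $U$, and from every endpoint of a long link.*
2. *For each $u\in U$ there is a node $v$ with $R_s(u,v)\ge r$ and $R_s^T(u,v)\le r/K$.*

*Proof.* Let $\ell$ be the number of long links. Let $W$ consist of their endpoints, $U$ and $\partial$. Denote by $c_{uv}$ the weights in the Schur complement of $\mathcal G_s$ onto $W$, and put $c_u=\sum_vc_{uv}$. By (E4) and property 1,
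$$r\sum_{u\in U}c_u\le2(|U|+2\ell).$$
Call $u\in U$ *good* if $c_u\le\kappa/r$. At most $|U|/2+4\ell/\kappa$ nodes of $U$ are not good.

For good $u$, let $\pi_u$ equal $1$ at $u$, vanish on the rest of $W$, and be harmonic in $\mathcal G_s$ elsewhere. Its energy is $c_u$, and $\mathcal L\pi_u=\sum_{a\in W}c_{ua}b_{ua}$. By (E3), $\pi_u$ is $c_u$-Lipschitz for $R_s$. Let $\psi_u$ be the minimizer in (E2), in $\mathcal G_s$, for the pair $(u,v)$ of property 2. Its energy and Lipschitz constant are at most $1/r$. Define
$$\omega_u=\min\{\psi_u,\ (2\pi_u-1)_+\}.$$
This function takes values in $[0,1]$, with $\omega_u(u)=1$ and $\omega_u(v)=0$. It has energy at most $5\kappa/r$, is $(2\kappa/r)$-Lipschitz, and vanishes at the endpoints of long links. Since $\sum_u\pi_u\le1$, the functions $\omega_u$ have disjoint supports.

Pair $\omega_u$ with the unit electrical flow from $u$ to $v$ in $\mathcal G_s+T$. By (E3) and the Cauchy–Schwarz inequality,
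$$1\le\sqrt{\frac rK}\Big(\frac{5\kappa}r+\sum_{g\text{ weak}}w_g(\Delta_g\omega_u)^2\Big)^{1/2}+\sum_{g\text{ short}}|\Delta_g\omega_u|.$$
One of the two terms is at least $1/2$. Since $K\ge40\kappa$, it follows that
$$1\le2\sum_{g\text{ short}}|\Delta_g\omega_u|+\frac{8r}K\sum_{g\text{ weak}}w_g(\Delta_g\omega_u)^2.$$
Sum this over good $u$. Each link contributes for at most two of them, and $|\Delta_g\omega_u|\le\min\{1,2\kappa R_s(g)/r\}$. Adding the nodes that are not good, we obtain $|U|\le\nu(s,r)$ with
$$\nu(s,r)=\frac{8\ell}\kappa+16\kappa\sum_{g\text{ short}}\frac{R_s(g)}r+\frac{128\kappa^2}K\sum_{g\text{ weak}}w_g\min\Big\{r,\frac{R_s(g)^2}r\Big\}.$$
A link with $x_g>1$ contributes $\frac8\kappa\log(\kappa^2x_g)+\frac{16}\kappa+\frac{128\kappa^2}K$ to $\int\nu\,dr/r$. A link with $x_g\le1$ contributes $256\kappa^2x_g/K$. Both quantities are less than $\frac1{100}\log(1+x_g)$. ∎

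### B. Loss of Marginal Gains

For a set $O$ of candidates, define its *redundancy* by
$$B(O)=\sum_{o\in O}f(o)-f(O).$$
It is nonnegative and nondecreasing in $O$. Define $B_s$ in the same way from $f_s$.

Order $O$, and let $y_o$ be the effective resistance of $o$ in $\mathcal G_s$ augmented by its predecessors. For a set $T$ disjoint from $O$, put
$$Z_o(s)=\big\{r:\ \max\{1/w_o,\ KR_s^T(o)\}\le r\le y_o/K\big\}.$$

**Lemma 6.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that every $O'\subseteq O$ satisfies*
$$\sum_{o\in O'}[f_s(o)-f_s(o\mid T)]\le\sum_{o\in O'}\int_{Z_o(s)}\frac{dr}r+\eta\sum_{o\in O}f_s(o)+C_\eta\big[B_s(O)+f_s(T\mid O)\big].$$

*Proof.* Put $x_o=w_oR_s(o)$, $x_o'=w_oR_s^T(o)$ and $\Lambda=(2K^2)^{1/\eta}$. By (2), the loss of $o$ is
$$\log\frac{1+x_o}{1+x'_o}=\log\frac{1+x_o}{1+w_oy_o}+\log\frac{1+w_oy_o}{1+x'_o}.$$
The first terms on the right are nonnegative and sum over $O$ to $B_s(O)$. The second term is at most $\int_{Z_o(s)}dr/r+\log(2K^2)$. If $1+x_o\ge\Lambda$, then $\log(2K^2)\le\eta f_s(o)$, which accounts for these links.

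Each remaining link loses at most $\Lambda[(1+x'_o)^{-1}-(1+x_o)^{-1}]$. The bracket is nonnegative for all $o\in O$. So $C_\eta=2\Lambda+1$ works once we prove
$$\sum_{o\in O}\Big[\frac1{1+x'_o}-\frac1{1+x_o}\Big]\le f_s(T\mid O)+2B_s(O).\tag{3}$$

Let $A=L+sI$, and let $V$ have columns $\sqrt{w_o}\,b_o$. The matrices $\Gamma=I+V^{\mathrm T}A^{-1}V$ and $\Gamma'=I+V^{\mathrm T}(A+L_T)^{-1}V$ have diagonal entries $1+x_o$ and $1+x_o'$. First, $\sum_o(1+x'_o)^{-1}\le\operatorname{Tr}\Gamma'^{-1}$. Second, the Woodbury identity and $1-t\le-\log t$ give
$$\begin{aligned}\operatorname{Tr}\Gamma'^{-1}-\operatorname{Tr}\Gamma^{-1}&=\operatorname{Tr}L_O\big[(A+L_O)^{-1}-(A+L_O+L_T)^{-1}\big]\\&\le\operatorname{Tr}\big[I-(A+L_O)(A+L_O+L_T)^{-1}\big]\le f_s(T\mid O).\end{aligned}$$
Third, $-2\log t-1/t$ is convex on $[1,\infty)$, and the spectrum of $\Gamma\succeq I$ majorizes its diagonal. Hence $\operatorname{Tr}\Gamma^{-1}-\sum_o(1+x_o)^{-1}\le2B_s(O)$. The three inequalities add up to (3). ∎

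We can now combine the different values of $s$.

**Lemma 7.** *Let $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_M$ be sets of candidates disjoint from $O$, with $|T_j|\ge Q|T_{j-1}|$. Let $\gamma>0$ satisfy $f(e)\le\gamma$ on $O\cup T_M$, and let $\eta>0$. Then there are $j\in\{1,\dots,M\}$ and $O'\subseteq O$, with $|O'|\ge|O|/2$, such that*
$$\sum_{o\in O'}[f(o)-f(o\mid T_j)]\le\frac{\gamma|T_j|}{10}+\eta\gamma|O|+C_\eta\big[B(O)+f(T_j\mid O)\big].\tag{4}$$

*Proof.* We have $f_s\to f_0$ as $s\to0$, and $sf_s(z)\to\operatorname{Tr}L_z$ as $s\to\infty$. By (1), the set function $f$ is therefore a limit of finite positive combinations of functions $f_s$ with $s>0$. There are finitely many pairs $(j,O')$, so the conclusion passes to such limits. We may thus assume $f=\int f_s\,d\mu$, where $\mu$ has finite support in $(0,\infty)$.

*Step 1: Measures on radii.* For a node $a$ and $t\in\{1,5\}$, define an atomless measure on $(0,\infty)$ by
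$$\sigma_a^t(I)=\int_I\mu\{s:h_s(a)>tr\}\,\frac{dr}r.$$
Since $|h_s(a)-h_s(a')|\le R(a,a')$,
$$\sigma_a^5(I)\le\sigma_{a'}^1(I)\quad\text{whenever }R(a,a')\le4\inf I.\tag{5}$$
For $e\in O\cup T_M$, let $I_e=[1/w_e,\kappa^2R(e)]$, which may be empty. If $a$ is an endpoint of $e$, Lemma 3 gives $\min\{R(e),h_s(a)\}\le2R_s(e)$. Therefore
$$\sigma_a^1(I_e)\le\int\log\big(1+2\kappa^2w_eR_s(e)\big)\,d\mu(s)\le2\kappa^2\gamma.\tag{6}$$

A *half-link* is a pair $\beta=(g,a)$, where $g\in T_M$, $I_g\ne\emptyset$ and $a$ is an endpoint of $g$. Its *generation* is the least $j$ with $g\in T_j$. Half-links $(g,a)$ and $(g',a')$ *meet at* $r$ if $r\in I_g\cap I_{g'}$ and $R(a,a')\le4r$.

Let $c_\beta$ be the least radius at which $\beta$ meets a half-link of an earlier generation. If there is none, put $c_\beta=\max I_g$. The *core* of $\beta$ consists of the radii $r\in I_g$ with $r\le c_\beta$ and $\sigma_a^5([r,c_\beta])>\gamma/100$. The other radii in $I_g$ that do not exceed $c_\beta$ form its *tail*. The tail has $\sigma_a^5$-measure at most $\gamma/100$.

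Among the half-links that meet $\beta$, including $\beta$ itself, choose $(g^*,a^*)$ with $\max I_{g^*}$ largest. Put $J_\beta=[\min I_g,\max I_{g^*}]$. Then $J_\beta\setminus I_g\subseteq I_{g^*}$ and $R(a,a^*)\le4\max I_g$. By (5) and (6),
$$\sigma_a^5(J_\beta)\le4\kappa^2\gamma.\tag{7}$$

*Step 2: Choice of $j$ and $O'$.* Say that $o\in O$ is *exposed* to generation $j$ if there are an endpoint $u$ of $o$, a half-link $\beta=(g,a)$ of generation $j$, and a radius $r\in I_o$ in the core of $\beta$, such that $R(u,a)\le2r$.

Fix $o$ and $u$. Consider two such witnesses $(\beta,r)$ and $(\beta',r')$ from different generations, where $\beta'=(g',a')$ and $r\le r'$. We claim that $c_\beta\le r'$. Otherwise $r'\in I_g\cap I_{g'}$ and $R(a,a')\le4r'$, so the two half-links meet at $r'$. As $r'$ is less than both $c_\beta$ and $c_{\beta'}$, this contradicts the definition of the cutoff for the later generation.

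By (5), it follows that $\sigma_u^1([r,r'])\ge\sigma_a^5([r,c_\beta])>\gamma/100$. Choose one witness for each generation that has one, and sort them by radius. By (6), there are at most $200\kappa^2+1$ of them. A link has two endpoints, so each $o$ is exposed to at most $M/2$ generations. Hence there is a generation $j$ for which the set $O'$ of unexposed links has $|O'|\ge|O|/2$.

*Step 3: Counting at fixed $(s,r)$.* Use $T=T_j$ in Lemmas 5 and 6. Let $P(s,r)$ be the set of nodes $a$ with $h_s(a)>5r$ that belong to a half-link $\beta=(g,a)$ of one of two kinds:

- its generation is less than $j$, and $r\in J_\beta$;
- its generation is $j$, and $r$ lies in its tail.

By (7) and the choice of $Q$,
$$\iint|P(s,r)|\,\frac{dr}r\,d\mu(s)\le8\kappa^2\gamma|T_{j-1}|+\frac{2\gamma|T_j|}{100}\le\frac{3\gamma|T_j|}{100}.\tag{8}$$

Let $Y=\{o\in O':r\in Z_o(s)\}$. Note that $r\in I_o$ for every $o\in Y$. Let $u$ be an endpoint of such a link with $h_s(u)>11r$. Suppose that $R_s(u,a)\le r$ for an endpoint $a$ of a long link $g\in T_j$. We show that $u$ is within distance $6r$ of $P(s,r)$.

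Here $r\in I_g$ and $h_s(a)>5r$, and Lemma 3 gives $R(u,a)\le2r$. If $\beta=(g,a)$ has generation less than $j$, then $a\in P(s,r)$. If it has generation $j$, then $r$ is outside its core, because $o$ is unexposed. So either $r$ lies in the tail, and again $a\in P(s,r)$, or $r>c_\beta$. In the last case, $\beta$ meets an earlier half-link $\beta'=(g',a')$ at $c_\beta$. Then $r\in J_{\beta'}$ and $R(u,a')\le2r+4c_\beta\le6r$. Hence $h_s(a')>5r$, and $a'\in P(s,r)$.

Now consider the endpoints $u$ of links in $Y$ that have $h_s(u)>11r$ and are at $R_s$-distance more than $r$ from every endpoint of a long link. Let $U$ be a maximal subset of them with pairwise $R_s$-distances exceeding $r$. It satisfies both properties in Lemma 5, with $v$ the other endpoint of the relevant link of $Y$.

Every endpoint of a link in $Y$ is thus within $R_s$-distance $11r$ of $P(s,r)\cup U\cup\{\partial\}$. By (E1) and the definition of $Z_o(s)$, the set $Y$ with the order of $O$ satisfies the other hypotheses of Lemma 4. Therefore
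$$|Y|\le2|P(s,r)|+2\nu(s,r).$$
Integrating and using (8) and Lemma 5, we get
$$\int\sum_{o\in O'}\int_{Z_o(s)}\frac{dr}r\,d\mu(s)\le\frac{8\gamma|T_j|}{100}.$$
Inequality (4) follows by integrating Lemma 6 against $\mu$. ∎

### C. Guaranteed Performance Bound

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every admissible measure, connected network, weighted candidate set and budget $k$, the greedy set $S_k$ and an optimal set $O$ satisfy*
$$\rho(L)-\rho(L+L_{S_k})\ge\Big(1-\frac1{\mathrm e}+\varepsilon_0\Big)\big[\rho(L)-\rho(L+L_O)\big].$$

*Proof.* The case $f(O)=0$ is trivial, so scale $\rho$ to make $f(O)=1$. Put $z_t=1-f(S_t)$, $\gamma_t=z_t-z_{t+1}$ and $O_t=O\setminus S_t$. The gains $\gamma_t$ are nonincreasing. The quantity $D_t=k\gamma_t-z_t$ is a sum of four nonnegative terms:
$$\begin{aligned}D_t={}&|O\cap S_t|\gamma_t+\sum_{o\in O_t}\big[\gamma_t-f(o\mid S_t)\big]\\&+\Big[\sum_{o\in O_t}f(o\mid S_t)-f(O_t\mid S_t)\Big]+\big[f(O\cup S_t)-f(O)\big].\end{aligned}\tag{9}$$
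In particular, $z_{t+1}\le(1-1/k)z_t$, which is the classical estimate of [2].

Suppose the theorem is false. Then there is a sequence of instances along which $z_k\to1/\mathrm e$. The inequalities $z_t\le(1-1/k)^t$ and $z_k\le(1-1/k)^{k-t}z_t$ force $k\to\infty$ and $z_t-\exp(-t/k)\to0$ uniformly in $t$. By monotonicity, $\gamma_t$ lies between the forward and backward difference quotients of $-z_t$. Consequently,
$$k\gamma_t\to\exp(-x)\quad\text{and}\quad D_t\to0\qquad\text{whenever }t/k\to x\in(0,1).\tag{10}$$

Let $\delta=Q^{-M}/4$ and $t_0=\lfloor k/2\rfloor$. For $1\le j\le M$, put $t_j=t_0+Q^j\lfloor\delta k\rfloor$. Apply Lemma 7 to the network $\mathcal G+S_{t_0}$, whose gain function is $f(\cdot\mid S_{t_0})$. Use the sets $O^\circ=O\setminus S_{t_M}$ and $T_j=S_{t_j}\setminus S_{t_0}$, with $\gamma=\gamma_{t_0}$ and $\eta=\delta/4$. Along a subsequence, the resulting index $j$ is constant. Put $x=Q^j\delta\in[\delta,1/4]$.

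Both quantities multiplied by $C_\eta$ in (4) tend to zero. Indeed, the redundancy of $O^\circ$ in the new network is at most the third term of $D_{t_0}$. The first term of $D_{t_M}$ and (10) show that $|O\cap S_{t_M}|=o(k)$. Hence
$$\begin{aligned}f(T_j\mid O^\circ\cup S_{t_0})&\le f(O\cup S_{t_j})-f(O\cup S_{t_0})+\gamma|O\cap S_{t_M}|\\&\le D_{t_j}+o(1)=o(1).\end{aligned}$$

For $o\in O'$, the greedy rule gives $f(o\mid S_{t_j})\le\gamma_{t_j}$. By the second term of $D_{t_0}$, the left side of (4) is therefore at least $|O'|(\gamma_{t_0}-\gamma_{t_j})-D_{t_0}$. Pass to the limit in (4) using (10), and divide by $\exp(-1/2)$. This yields
$$\frac{1-\exp(-x)}2\le\frac x{10}+\frac\delta4\le\frac{7x}{20}.$$
For $0<x\le1/4$, the left side is at least $7x/16$. This contradiction completes the proof. ∎

**Remark 1.** Theorem 3 also holds for $\Psi\circ\rho$ when $\Psi$ is convex and strictly increasing. The greedy choices are unchanged, and the new gain is an increasing concave function of $f$ that vanishes at zero.

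## VII. Discussion and Conclusion

The ratio $1-1/\mathrm e$ of [1] is not optimal for decomposable measures on consensus networks, and Theorem 1 shows that both of these structural assumptions are needed. Three questions remain.

*The size of the constant:* Our proof of Theorem 3 gives no useful numerical value for $\varepsilon_0$. The exact worst-case ratio of the greedy algorithm on this class is open.

*Other constraints:* Pipage rounding applies to any matroid base polytope, so the proof of Theorem 2 extends to matroid constraints on the new links. Theorem 3 is proved only for a cardinality budget.

*Measures that are not supermodular:* The $\mathcal H_2$-norm and the Hankel norm are not admissible. Our results, like [1, Thm. 10], give no guarantee for them.
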